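# Safe Learning of Interacting Actions from Numeric Concurrent Observations: Near-Linear Sample Complexity for Smoothed Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is safe if no plan generated with it can fail. When the concurrent actions of many agents interact, the general way to stay safe is to learn each joint action separately, which takes exponentially many trajectories. We show that this cost is atypical in a broad class of numeric domains. We assume that every fact is the sign of a numeric *level*, that every level is a known integer polynomial of degree at most $D$ in $d$ unknown parameters, and that trajectories record the levels. If the parameters are slightly perturbed at random, then with high probability $O((d\log D+c+\log\frac1\delta)/\epsilon)$ trajectories suffice to solve a $1-\epsilon$ fraction of problems, under any distribution of problems and plans. Here $c$ counts the candidate preconditions and conflicts. The required precision is a number of bits polynomial in $d$, $D$ and the logarithms of the other size parameters. Safety holds with or without the perturbation. With exact levels, almost every domain needs at most $d(1+\log_2D)+c$ demonstrations in total, and the first term is attained. Without the perturbation, or with fewer than $k$ bits of precision, a team of $k$ agents can require exponentially many trajectories. We bound sample complexity and do not give a polynomial-time planner.

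## Introduction

Agents that act together rarely have separable effects. Two robots pushing one object, or several pumps feeding one tank, produce an outcome that depends on the whole group. A planner that has only watched such a team must decide which new combinations of actions it can rely on.

The Safe Action Model Learning (SAM) algorithms return models whose plans are guaranteed to work (Stern and Juba 2017; Juba, Le, and Stern 2021). They have been extended to numeric effects (Mordoch, Juba, and Stern 2023) and to concurrent observations (Anonymous n.d.; see also Mordoch et al. n.d.). The concurrent algorithms, MA-SAM and MA-SAM$^+$, assume independent actions. Even then, MA-SAM can need unboundedly many trajectories, because it may never find out which agent caused an effect. Its authors also prove that when joint actions have unrelated effects, nothing improves on learning them one at a time. This leaves open which kinds of structure make *interacting* actions safely learnable from few trajectories.

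In this work, we give a general answer for domains with precise numeric observations: *any known polynomial dependence on few parameters is enough, for almost all values of those parameters.* We do not restrict how many agents interact or how their contributions combine. The demonstrations may be chosen by an adversary who knows the parameters, and the parameters need not be identifiable.

We prove three main results.

1. For randomly perturbed parameters and sufficiently precise levels, at most $O(d\log D)$ trajectories in any sequence contain an effect that could not have been predicted with certainty (Theorem 1). This has the order of the standard VC bound for learners that are allowed to err (Goldberg and Jerrum 1995).
2. With exact levels, the bound is $d(1+\log_2D)$ for almost all parameters, and this is sharp (Theorems 2 and 5).
3. Neither the perturbation nor the precise levels can be dropped (Theorem 4).

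Our learner predicts only when all consistent models agree. This rule is classical (Mitchell 1982; Rivest and Sloan 1988; Li, Littman, and Walsh 2008) and has been applied to action models (Aineto and Scala 2024). Our contribution is the bound on how often it abstains. That quantity is a form of eluder dimension (Russo and Van Roy 2013; Li et al. 2022). For polynomial models, the general bound we know of comes from treating each monomial as a separate unknown. This gives $\binom{d+D}{D}$, which is exponential when $d$ and $D$ both grow linearly with the team.

Earlier bounds that are linear in the number of parameters require generic or random *inputs* (Sontag 2002; Huang et al. 2021). Smoothed online learning also perturbs the inputs (Block and Simchowitz 2022). Joint actions are discrete and are chosen by the demonstrators, so we apply smoothed analysis (Spielman and Teng 2004) to the *domain*. The closest use of generic unknowns that we know of is the study of which entries of a generic low-rank matrix determine which others (Király, Theran, and Tomioka 2015).

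The main proof borrows two ideas from algebraic complexity. One is to find a polynomial relation by counting (Heintz and Schnorr 1980; Agrawal 2005). The other is to turn such a relation into a predictor for the next element of a sequence (Kabanets and Impagliazzo 2004).

## Background and Problem Definition

As in MA-STRIPS (Brafman and Domshlak 2008), there is a finite set $P$ of facts, and there are $k$ agents whose actions form a finite set $A$. A *state* assigns a truth value to each fact. A *joint action* $\hat a$ assigns an action or NO-OP to each agent. A *problem* consists of an initial description $I$ and a goal, which is a conjunction of literals. The description $I$ contains the initial state and possibly other known data. A *history* is a sequence $h=(I,\hat a_1,s_1,\dots,s_{t-1},\hat a_t)$.

**Definition 1 (Schema and domain).** A *schema* consists of

- a box $\Theta\subseteq[-1,1]^d$ of parameter vectors;
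- a *level polynomial* $f_{h,x}\in\mathbb Z[\theta_1,\dots,\theta_d]$ for each history $h$ and fact $x$;
- a finite set $C$ of *candidate prohibitions*, each of which is a set of pairs $(s,\hat a)$.

A *domain* adds a vector $\theta^*\in\Theta$ and a subset $C^*\subseteq C$. A pair $(s,\hat a)$ *triggers* the prohibitions that contain it, and $\hat a$ is applicable in $s$ iff it triggers none in $C^*$. In the state that follows $h$, the fact $x$ is true iff its *level* $f_{h,x}(\theta^*)$ is positive.

A schema may be restricted to a set of initial descriptions and to a bounded horizon. It has *size* $(D,L,N)$, with $D,L,N\ge2$, if it has at most $N$ distinct level polynomials, each of total degree at most $D$ and with absolute coefficients summing to at most $L$. Only the logarithms of $L$ and $N$ enter our bounds.

Ordinary preconditions correspond to the $2|A||P|$ prohibitions "action $a$ is taken while literal $l$ is false." In a lifted domain, the groundings of an action share their parameters and prohibitions.

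A *trajectory* is an execution of applicable joint actions from an initial description. Its *log* contains that description, the joint actions, the states, and a reading of every level with error at most $\eta$.

**Definition 2 (Safe learning from levels).** The learner receives the schema, the bound $\eta$ and a set of logs. It returns a model that allows some joint actions after each partial trajectory and predicts the resulting states. The model is *safe* if every allowed joint action is applicable and leads to the predicted state. Let $\mathcal D$ be a distribution over problems paired with valid plans. The model is *$\epsilon$-complete* if it contains a solution to a problem drawn from $\mathcal D$ with probability at least $1-\epsilon$.

**Assumptions.** The world is deterministic, and the learner knows neither $\theta^*$ nor $C^*$. Training trajectories are drawn independently from $\mathcal D$, which may depend on the domain unless we say otherwise. Reading errors are adversarial. For $\sigma\in(0,1]$, a random $\theta^*$ is *$\sigma$-smooth* if its coordinates are independent and have densities at most $1/\sigma$. For example, an adversary may choose an interval of length $\sigma$ for each parameter, which is then drawn uniformly from that interval.

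## Safe Learning from Levels (Level-SAM)

Level-SAM keeps every explanation that the logs have not excluded.

**Algorithm 1: Level-SAM**

```
V ← Θ;  Ĉ ← C
for every logged step do
    remove from Ĉ the prohibitions that the step triggers
    for every reading y of a level polynomial f in the step do
        V ← {θ ∈ V : |f(θ) − y| ≤ η}
return the model that allows the last joint action of history h iff
    (1) it triggers no prohibition in Ĉ, and
    (2) for each fact x, the truth of "f_{h,x}(θ) > 0" is constant on V,
  and that predicts these truth values
```

**Observation 1.** Level-SAM returns a safe model in every domain.

This holds because $\theta^*\in V$ and $C^*\subseteq\hat C$ throughout. The set $V$ is stored as a list of constraints. For rational data and polynomials given by arithmetic circuits, condition (2) reduces to the existential theory of the reals, which is in PSPACE (Canny 1988).

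**The shared job.** Consider $k$ agents with one action each. When a set $J$ of them works on an unfinished job, the fact *finished* gets level $1-2\prod_{a\in J}\theta_a$, where $\theta\in[0,1]^k$. For $\theta\in\{0,1\}^k$ this is MA-STRIPS, with $\theta_a=0$ meaning that agent $a$ adds the fact.

Suppose we see exact levels for the pairs $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. For a typical $\theta$ these determine no individual parameter. They do determine the effect of the unseen pair $\{1,4\}$, since
$$\theta_1\theta_4=\frac{(\theta_1\theta_2)(\theta_3\theta_4)}{\theta_2\theta_3}.$$
The inference fails when the denominator vanishes, as it does in the Boolean domain whenever agent 2 or 3 adds the fact. We will show that identities of this kind exist in every schema, and that a small perturbation keeps all the relevant denominators away from zero.

**Counting novel trajectories.** For a sequence of trajectories $T_1,T_2,\dots$, let
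$$U_j=\{\theta\in\Theta:\ |f(\theta)-f(\theta^*)|\le2\eta\text{ for every level polynomial }f\text{ of }T_1,\dots,T_j\}.$$
After $j$ logs we have $V\subseteq U_j$, whatever the reading errors.

**Definition 3.** The trajectory $T_j$ is *ambiguous* if, for one of its level polynomials $f$ and some $\theta\in U_{j-1}$, exactly one of $f(\theta)$ and $f(\theta^*)$ is positive. It is *novel* if it is ambiguous or triggers a prohibition that no earlier trajectory triggered.

At most $|C|$ trajectories are novel for the second reason.

**Lemma 1.** Suppose that every sequence of trajectories in a domain has at most $K$ novel members.

(a) On any sequence of solvable problems, a planner that requests a demonstration only when its Level-SAM model has no solution makes at most $K$ requests.

(b) For every $\mathcal D$ and all $\epsilon,\delta\in(0,1)$, given $n\ge\frac2\epsilon(K+\ln\frac1\delta)$ trajectories, the Level-SAM model is $\epsilon$-complete with probability at least $1-\delta$.

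**Learning effects.** It remains to count ambiguous trajectories. Put
$$m=2d(\lceil\log_2D\rceil+3),\qquad Z=(2L)^m.$$
The next lemma says that among any $m$ levels, one is a rational function of its predecessors with small degree and small coefficients.

**Lemma 2.** Let $f_1,\dots,f_m$ be level polynomials of a schema of size $(D,L,N)$. There are $t\in\{1,\dots,m\}$ and multilinear $R_0,R_1\in\mathbb Z[y_1,\dots,y_{t-1}]$, with coefficients of absolute value at most $Z$, such that, as polynomials in $\theta$,
$$R_0(f_1,\dots,f_{t-1})+f_t\,R_1(f_1,\dots,f_{t-1})=0\quad\text{and}\quad R_1(f_1,\dots,f_{t-1})\ne0.$$

The identity holds for every $\theta$, including degenerate ones, but its denominator needs to be large only at $\theta^*$. This is why the learner can profit from the perturbation without having to trust it.

**Theorem 1.** Consider a schema of size $(D,L,N)$ and a $\sigma$-smooth $\theta^*$. Let $\delta\in(0,1)$, and suppose that
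$$\eta\le\frac{\rho^{(m+1)D}}{4mZ^2},\qquad\text{where }\rho=\frac{\sigma\delta}{4mDN^m}.$$
With probability at least $1-\delta$ over $\theta^*$, every sequence of trajectories has fewer than $m$ ambiguous members. For each such $\theta^*$, every $C^*$ and every $\mathcal D$,
$$O\!\left(\frac{d\log D+|C|+\log(1/\delta)}{\epsilon}\right)$$
trajectories make the safe model of Level-SAM $\epsilon$-complete with probability at least $1-\delta$.

The condition on $\eta$ asks for
$$O\!\left(m^2D\log N+mD\log\frac{mD}{\sigma\delta}+m\log L\right)$$
bits per reading. The quantities $N$, $L$ and $\sigma$ affect this precision but not the number of trajectories. All proofs appear in the supplementary material.

## Level-SAM with Exact Observations

With exact readings, we can remove the restrictions on $L$ and $N$ and determine the best constant. We can also measure degree one step at a time.

Say that a schema has *step degree* at most $D$ if each level polynomial of a trajectory can be written as a polynomial of degree at most $D$ in $\theta$ whose coefficients are integer polynomials in the levels of earlier steps. Degree at most $D$ implies step degree at most $D$. Step degree can be far smaller. Suppose that all numeric fluents are levels, start at integer values, and evolve by integer polynomial updates. Then the step degree is at most the degree in $\theta$ of one update, however long the plan is.

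**Theorem 2.** Let $\eta=0$, and let the schema have step degree at most $D\ge1$. If the coordinates of $\theta^*$ are algebraically independent over $\mathbb Q$, which holds for Lebesgue-almost every $\theta^*$, then every sequence of trajectories has at most $d(1+\log_2D)$ ambiguous members.

By Lemma 1, the planner then requests at most $d(1+\log_2D)+|C|$ demonstrations in total.

The result does not depend on parameters having long expansions. If the demonstrations do not adapt to the perturbation, logarithmically many random bits per parameter are enough.

**Theorem 3.** Let $\eta=0$, let the schema have size $(D,L,N)$, and let each trajectory contain at most $\ell$ levels. Suppose that the distribution of a training trajectory's list of level polynomials does not depend on $\theta^*$. Put $n=\lceil\frac2\epsilon(m+|C|+\ln\frac2\delta)\rceil$. Draw each parameter independently and uniformly from a finite set of at least $2n\ell mD/\delta$ values. Then $n$ trajectories yield an $\epsilon$-complete model with probability at least $1-\delta$ over the parameters and the sample.

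The independence hypothesis holds, for instance, when plans are made for a nominal domain and the perturbation is too small to change any truth value.

## Lower Bounds

The bounds in this section apply to every learner that never returns an invalid plan in any domain of the schema. We say that it *needs* $n$ trajectories if there are a distribution and admissible readings for which, given fewer, it solves a $1-\epsilon$ fraction of problems with probability less than $1/2$. We assume $\epsilon\le1/4$.

**Theorem 4.** For every even $k$, there is a $k$-agent schema with $d=D=|C|=k$, $L=3$ and $\log N=O(k)$ for which every such learner needs $\binom{k}{k/2}/(11\epsilon)$ trajectories in each of these cases:

(a) the readings are exact and $\theta^*=0$;

(b) $\theta^*$ is any point of $[0,1/4]^k$, and either $\eta\ge2^{1-k}$ or the levels are not logged.

The schema is the shared job, and the proof follows the antichain argument familiar from reliable learning of conjunctions (see Kivinen 1995). With both a perturbation and polynomially many bits, Theorem 1 gives $O(k\log k/\epsilon)$ trajectories for the same schema at constant confidence.

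**Theorem 5.** For all $d\ge1$ and $k\ge3$, there is a $k$-agent schema with $D=k$ and $C=\emptyset$ that has the following properties under exact readings.

(a) If $k$ is a power of two, then for almost every $\theta^*$ some sequence of solvable problems forces $d(1+\log_2k)$ requests for a demonstration.

(b) For every $\theta^*$, the learner needs $\Omega\!\left(\frac{d\log k}{\epsilon\log\log k}\right)$ trajectories.

Thus Theorem 2 is sharp, and the term $d\log D$ in the sample bound of Theorem 1 is optimal up to a factor of $\log\log D$.

## Conflicting and Collaborative Actions

We now apply Theorem 1 to kinds of interaction that MA-SAM excludes. Both corollaries hold with the probabilities stated in that theorem.

**Conflicting Actions.** Unknown conflicts among at most $r$ actions add at most $(|A|+1)^r$ prohibitions and are handled by ordinary elimination. The harder case is that of actions that may run together but write to the same fluents.

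Let there be $v$ numeric fluents with known $\beta$-bit integer initial values. Each action applies an unknown affine map to them, with entries in $[-1,1]$. A joint action applies its members' maps in a known order, and the maps need not commute. Each level is a known affine function of the fluents with $\beta$-bit integer coefficients. Some fluents may be private, in that no level mentions them.

**Corollary 1.** In this setting, suppose that plans have length at most $H$, with $kH\ge2$, and that the entries are $\sigma$-smooth. Then $O((|A|v^2\log(kH)+|C|+\log\frac1\delta)/\epsilon)$ trajectories suffice. The number of bits per reading is polynomial in $|A|$, $v$, $k$, $H$, $\beta$, $\log|P|$ and $\log\frac1{\sigma\delta}$.

**Collaborative Actions.** Consider a Boolean model in which, for each state and joint action, the next value of each fact is a known formula over $\wedge,\vee,\neg$. The formula has at most $S\ge2$ leaves, and its variables are $d$ unknown bits.

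For example, the bits can say which coalitions of at most $r$ actions have which effects. Then $d\le2|P|(|A|+1)^r$ and $S\le2(k+1)^r$. Formulas can also express priorities among agents and effects that other actions cancel (cf. Boutilier and Brafman 2001).

Turn each formula into a polynomial $\varphi$ by reading $\neg u$ as $1-u$ and $u\wedge u'$ as $uu'$, with $\vee$ given by De Morgan's law. Take $2\varphi-1$ as the level. Replace each true bit by an independent uniform number in $[1-\frac1{4S},1]$, and each false bit by one in $[0,\frac1{4S}]$. We call the result an *analog version* of the domain.

**Corollary 2.** An analog version has exactly the same valid plans as the Boolean domain. If its levels are logged, then $O((d\log S+|C|+\log\frac1\delta)/\epsilon)$ trajectories suffice. The number of bits per reading is polynomial in $d$, $S$, $|P|$, $k$, $\log|A|$ and $\log\frac1\delta$.

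For MA-STRIPS this gives $O(|A||P|\log k/\epsilon)$ trajectories at constant confidence. The corollary does not apply to purely Boolean logs, and Theorem 4 shows that it cannot.

## Conclusion and Future Work

For a known polynomial schema with precisely logged levels and perturbed parameters, the sample cost of safe learning is nearly linear in the number of parameters and candidate prohibitions. This holds even when no effect can be attributed to an individual agent.

Two limitations remain. We do not know whether the same sample bound can be achieved with polynomial-time prediction. The precision we require is also far above what physical sensors provide, so the results apply most directly to computed logs. Theorem 4 shows that precision must grow at least linearly with the team in general, but there is a polynomial gap between that bound and Theorem 1.

## References

Agrawal, M. 2005. Proving lower bounds via pseudo-random generators. In *FSTTCS*.

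Aineto, D.; and Scala, E. 2024. Action model learning with guarantees. arXiv:2404.09631.

Anonymous. n.d. Safe learning of multi-agent action models from concurrent observations. Manuscript.

Block, A.; and Simchowitz, M. 2022. Efficient and near-optimal smoothed online learning for generalized linear functions. arXiv:2205.13056.

Boutilier, C.; and Brafman, R. I. 2001. Partial-order planning with concurrent interacting actions. *JAIR*, 14.

Brafman, R. I.; and Domshlak, C. 2008. From one to many: Planning for loosely coupled multi-agent systems. In *ICAPS*.

Canny, J. 1988. Some algebraic and geometric computations in PSPACE. In *STOC*.

Goldberg, P. W.; and Jerrum, M. R. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.

Heintz, J.; and Schnorr, C. P. 1980. Testing polynomials which are easy to compute. In *STOC*.

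Huang, B.; Huang, K.; Kakade, S. M.; Lee, J. D.; Lei, Q.; Wang, R.; and Yang, J. 2021. Going beyond linear RL: Sample efficient neural function approximation. In *NeurIPS*.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe learning of lifted action models. In *KR*.

Kabanets, V.; and Impagliazzo, R. 2004. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13.

Király, F. J.; Theran, L.; and Tomioka, R. 2015. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 16.

Kivinen, J. 1995. Learning reliably and with one-sided error. *Mathematical Systems Theory*, 28.

Li, G.; Kamath, P.; Foster, D. J.; and Srebro, N. 2022. Understanding the eluder dimension. In *NeurIPS*.

Li, L.; Littman, M. L.; and Walsh, T. J. 2008. Knows what it knows: A framework for self-aware learning. In *ICML*.

Mitchell, T. M. 1982. Generalization as search. *Artificial Intelligence*, 18.

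Mordoch, A.; Juba, B.; and Stern, R. 2023. Learning safe numeric action models. In *AAAI*.

Mordoch, A.; Karat, O.; Shmilovich, L.; Benyamin, Y.; Juba, B.; and Stern, R. n.d. Safe learning of multi-agent action models from concurrent joint action observations. *JAIR*, jair.org/index.php/jair/article/view/20494.

Rivest, R. L.; and Sloan, R. 1988. Learning complicated concepts reliably and usefully. In *AAAI*.

Russo, D.; and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*.

Schwartz, J. T. 1980. Fast probabilistic algorithms for verification of polynomial identities. *JACM*, 27.

Sontag, E. D. 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12.

Spielman, D. A.; and Teng, S.-H. 2004. Smoothed analysis of algorithms. *JACM*, 51.

Stern, R.; and Juba, B. 2017. Efficient, safe, and probably approximately complete learning of action models. In *IJCAI*.

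## Supplementary Material

### Proof of Lemma 1

Suppose that $T_j$ is not novel. It triggers nothing in $\hat C$, and its truth values are constant on $U_{j-1}\supseteq V$. So the model learned from $T_1,\dots,T_{j-1}$ allows all of its steps. Every requested demonstration is therefore novel, which proves (a).

For (b), fix any domain. Let $q_j$ be the probability that a fresh trajectory is novel after $T_1,\dots,T_j$. The sequence $q_j$ is non-increasing, and $q_n\le\epsilon$ implies $\epsilon$-completeness for all reading errors.

Let $X_j$ indicate that $T_j$ is novel. Given the earlier trajectories, $2^{-X_j}$ has mean $1-q_{j-1}/2$. Hence
$$Y=\prod_{j=1}^n\frac{2^{-X_j}}{1-q_{j-1}/2}$$
has mean 1. If $q_n>\epsilon$ and $\sum_jX_j\le K$, then $Y\ge2^{-K}e^{\epsilon n/2}$. By Markov's inequality, in every domain,
$$\Pr\Big[q_n>\epsilon\text{ and }\sum_jX_j\le K\Big]\le2^Ke^{-\epsilon n/2}.\tag{1}$$
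Under the hypothesis, the second event always holds and the right side is at most $\delta$. ∎

### Proof of Lemma 2

For $E\subseteq\{1,\dots,m\}$, let $f_E=\prod_{i\in E}f_i$. It has degree at most $mD$ and coefficients of absolute value at most $L^m$.

Write $j=\lceil\log_2D\rceil$ and $\kappa=2j+6$, so that $m=\kappa d$. We have
$$2e(\kappa D+1)\le2e(2j+7)2^j\le64\cdot4^j=2^\kappa.$$
The number of monomials of degree at most $mD$ is therefore
$$\binom{mD+d}{d}\le\big(e(\kappa D+1)\big)^d\le2^{m-1}.$$

We now use the pigeonhole argument of Siegel's lemma. Consider the sums $\sum_Ec_Ef_E$ with all $c_E\in\{0,\dots,Z\}$. The coefficient of a given monomial is an integer in a fixed interval of length at most $2^mL^mZ=Z^2$. So the number of distinct sums is at most
$$(Z^2+1)^{2^{m-1}}<(Z+1)^{2^m}.$$
Two choices of $(c_E)$ give the same sum. Their difference is a nonzero multilinear integer polynomial $R$, with coefficients bounded by $Z$, such that $R(f_1,\dots,f_m)=0$.

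Among all polynomials with these properties, choose one whose largest variable index $t$ is minimal. A nonzero constant is not a relation, so $t\ge1$. Write $R=R_0+y_tR_1$, where $R_1\ne0$. If $R_1(f_1,\dots,f_{t-1})$ were zero, then $R_1$ would contradict the minimality of $t$. ∎

### Proof of Theorem 1

We use a standard estimate on small values of polynomials.

**Lemma 3.** Let $g$ be a nonzero integer polynomial of degree at most $\Delta$, let $\theta^*$ be $\sigma$-smooth, and let $0<\rho\le1$. Then $\Pr[|g(\theta^*)|<\rho^\Delta]\le2\Delta\rho/\sigma$.

*Proof.* Induct on the number of variables. With no variables, $|g|\ge1$. Otherwise, let $r$ be the degree of $g$ in its last variable, and let $g_0$ be the leading coefficient. This is a nonzero integer polynomial of degree at most $\Delta-r$ in the other variables. By induction, $|g_0(\theta^*)|\ge\rho^{\Delta-r}$ except with probability $2(\Delta-r)\rho/\sigma$.

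Fix such values of the other variables, and factor $g=g_0\prod_{i=1}^r(\theta_d-z_i)$ over $\mathbb C$. Each event $|\theta^*_d-z_i|<\rho$ has probability at most $2\rho/\sigma$. If none occurs, then $|g(\theta^*)|\ge\rho^\Delta$. ∎

For each of the at most $N^m$ ordered $m$-tuples of level polynomials, fix $t,R_0,R_1$ from Lemma 2. Call $\theta^*$ *good* if

- $|R_1(f_1(\theta^*),\dots,f_{t-1}(\theta^*))|\ge\rho^{mD}$ for every tuple, and
- $|f(\theta^*)|\ge\rho^D$ for every nonzero level polynomial $f$.

By Lemma 3, the probability that $\theta^*$ is not good is at most
$$N^m\frac{2mD\rho}{\sigma}+N\frac{2D\rho}{\sigma}\le\delta.$$

Let $\theta^*$ be good, and suppose that some sequence has $m$ ambiguous trajectories. From each, in order, take a level polynomial that witnesses its ambiguity. Call these $f_1,\dots,f_m$, and let $t$ and $R=R_0+y_tR_1$ belong to this tuple. Let $\theta$ be the vector that witnesses the ambiguity of $f_t$.

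Put $y_i=f_i(\theta)$ and $y_i^*=f_i(\theta^*)$. All of these lie in $[-L,L]$. For $i<t$, the polynomial $f_i$ comes from an earlier trajectory, so $|y_i-y^*_i|\le2\eta$. Since $R(y)=R(y^*)=0$,
$$R_1(y^*_{<t})\,(y_t-y^*_t)=R(y^*_{<t},y_t)=R(y^*_{<t},y_t)-R(y_{<t},y_t).$$

Between the last two arguments, each monomial changes by at most $2\eta mL^{m-1}$. There are at most $2^m$ monomials, with coefficients bounded by $Z$. So the right side has absolute value at most $2\eta mZ^2$, and
$$|f_t(\theta)-f_t(\theta^*)|\le\frac{2\eta mZ^2}{\rho^{mD}}\le\frac{\rho^D}{2}.$$

A polynomial that witnesses ambiguity is nonzero, so $|f_t(\theta^*)|\ge\rho^D$. Thus $f_t(\theta)$ and $f_t(\theta^*)$ have the same sign, a contradiction. The sample bound follows from Lemma 1 with $K=m+|C|$. ∎

### Proof of Theorem 2

Treat $\theta_1,\dots,\theta_d$ as indeterminates. For a subfield $F$ of $\mathbb Q(\theta)$, let $W_F(n)\subseteq\mathbb Q(\theta)$ be the $F$-linear span of the monomials of degree at most $n$. Let $w_F(n)$ be its dimension over $F$, with $w_F(n)=0$ for $n<0$. The next lemma is a degree count in the style of Bézout's inequality.

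**Lemma 4.** Let $\mathbb Q=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_M$, where $F_i=F_{i-1}(f_i)$ and $f_i\in W_{F_{i-1}}(D)$. Then $M\le d(1+\log_2D)$.

*Proof.* For $0<z<1$, let $\Phi_F(z)=\sum_{n\ge0}w_F(n)z^n$. Then $\Phi_F(z)\le\Phi_{\mathbb Q}(z)=(1-z)^{-d-1}$. Consider one step $F'=F(f)$.

*Case 1: $f$ is algebraic over $F$, of degree $r\ge2$.* The space $W_{F'}(n)$ equals $\sum_{i<r}f^iW_F(n)$, which lies in $W_F(n+(r-1)D)$. Its dimension over $F$ is $r\,w_{F'}(n)$. Hence
$$\Phi_{F'}(z)\le r^{-1}z^{-(r-1)D}\,\Phi_F(z).$$

*Case 2: $f$ is transcendental over $F$.* Take $F$-bases $(e_j)$ of $W_F(n)$ and $(v_i)$ of $W_F(n-D)$. Write $v_i=\sum_jG_{ij}e_j$ and $fv_i=\sum_jG'_{ij}e_j$, with entries in $F$. The matrix $G$ has full row rank. So some maximal minor of $G'-\lambda G$ is a nonzero polynomial in $\lambda$ over $F$, and it does not vanish at $\lambda=f$.

The rows of $G'-fG$ are therefore $w_F(n-D)$ independent $F'$-linear relations among the $e_j$, which span $W_{F'}(n)$. Thus $w_{F'}(n)\le w_F(n)-w_F(n-D)$, and
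$$\Phi_{F'}(z)\le(1-z^D)\,\Phi_F(z)\le D(1-z)\,\Phi_F(z).$$

Suppose that there are $u$ transcendental steps, and that the algebraic steps have degrees $r_1,\dots,r_{M-u}$. The field $F_M$ has transcendence degree $u\le d$. So some $d-u$ of the $\theta_i$ are algebraically independent over it, and their monomials are linearly independent. This gives
$$(1-z)^{-(d-u+1)}\le\Phi_{F_M}(z)\le D^u(1-z)^{-(d-u+1)}\prod_i r_i^{-1}z^{-(r_i-1)D}.$$
Cancel the common factor and let $z\to1$. We obtain $2^{M-u}\le\prod_ir_i\le D^u$, so $M\le u(1+\log_2D)$. ∎

Now take any sequence of trajectories, and adjoin their level polynomials to $\mathbb Q$ in order of appearance. By the step degree hypothesis, each lies in $W_F(D)$ for the field $F$ generated so far. By Lemma 4, the field grows at most $d(1+\log_2D)$ times.

Suppose that it does not grow during $T_j$, and let $g$ list the level polynomials of the earlier trajectories. Every level polynomial $f$ of $T_j$ satisfies $R_0(g)+fR_1(g)=0$ for some integer polynomials $R_0,R_1$ with $R_1(g)\ne0$. Algebraic independence gives $R_1(g(\theta^*))\ne0$. Every $\theta\in U_{j-1}$ has $g(\theta)=g(\theta^*)$, and therefore $f(\theta)=f(\theta^*)$. So $T_j$ is not ambiguous.

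Finally, the algebraically dependent vectors form a countable union of zero sets of nonzero polynomials, which has measure zero. ∎

### Proof of Theorem 3

The level polynomials of the $n$ training trajectories are independent of $\theta^*$, so we may fix them. Scan them in order while maintaining a list $g$. Append the current polynomial iff the products over all subsets of the enlarged list are linearly independent over $\mathbb Q$. By Lemma 2, fewer than $m$ polynomials are appended.

A polynomial $f$ that is not appended satisfies a nontrivial multilinear relation $R_0(g)+fR_1(g)=0$. The subset products of $g$ are independent, so $R_1(g)$ is a nonzero polynomial in $\theta$. Its degree is at most $mD$.

A nonzero polynomial of degree $\Delta$ vanishes with probability at most $\Delta/Q$ when its variables are independent and uniform on sets of size at least $Q$ (Schwartz 1980). So, with probability at least $1-\delta/2$, none of these at most $n\ell$ denominators vanishes at $\theta^*$.

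In that event, consider a trajectory from which nothing was appended. Its levels are determined by those of earlier trajectories, so it is not ambiguous. Hence at most $m+|C|$ training trajectories are novel. Inequality (1), applied for each $\theta^*$, adds at most $\delta/2$ to the failure probability. ∎

### Proofs of Theorems 4 and 5

**Lemma 5.** Let $\Pi_1,\dots,\Pi_M$ be problems, each with a valid plan and an admissible log under $\theta^*$. Suppose that for each $i$ there is $\theta^i\in\Theta$ under which $\Pi_i$ is unsolvable and all the other logs remain admissible. Then the learner needs $M/(11\epsilon)$ trajectories.

*Proof.* Draw a uniformly random $\Pi_i$ with probability $4\epsilon$. Otherwise, draw a problem with an empty goal and an empty plan. If the log of $\Pi_i$ has not been seen, the data are consistent with $\theta^i$, so the learner cannot return a plan for $\Pi_i$.

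To solve a $1-\epsilon$ fraction of problems, it must therefore see at least $3M/4$ of the logs. The expected number seen is at most $4\epsilon n$. By Markov's inequality, success with probability $1/2$ requires $n\ge3M/(32\epsilon)\ge M/(11\epsilon)$. ∎

*Proof of Theorem 4.* Use the shared job with $\Theta=[0,1]^k$. Once *finished* is true, its level is the constant 1. Give each agent a static fact *ready*, with level $\pm1$, which is the precondition of its action.

For each set $J$ of $k/2$ agents, let $\Pi_J$ start with an unfinished job and exactly the agents of $J$ ready. Its goal is *finished*. In the demonstration, all of $J$ act once, and the reading for *finished* is 1. This reading is exact in case (a). In case (b), the true level is positive and the error is at most $2\cdot4^{-k/2}=2^{1-k}$.

Let $\theta^J$ be 1 on $J$ and 0 elsewhere. Under $\theta^J$, every subset of $J$ produces level $-1$, so $\Pi_J$ is unsolvable. Every other set of $k/2$ agents has a member outside $J$ and produces level exactly 1. Lemma 5 applies with $M=\binom{k}{k/2}$. Omitting the readings from the logs does not affect the argument. ∎

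*Proof of Theorem 5.* Let $\Theta=[-1,1]^d$, and give each agent $d$ actions. Action $i$ rotates a turntable by the angle $\omega_i=\arccos\theta_i$. An initial description names a pair $(i,\nu)$ with $1\le\nu\le k$. There are two facts, *done* and $x$, both initially false.

Suppose that the history consists of one joint action, in which agents $1,\dots,\nu$ take action $i$ and the others idle. Then *done* has level 1, and $x$ has level $\cos(\nu\omega_i)$. The latter is a Chebyshev polynomial in $\theta_i$, with integer coefficients and degree $\nu$. After any other history, both levels are $-1$.

The goal of $\Pi_{i,\nu}$ is *done*, together with the truth value that this joint action gives $x$ under $\theta^*$. Any parameter vector that changes that truth value makes the problem unsolvable. Below, $\omega_i$ denotes the angle under $\theta^*$.

(a) For each $i$, present $\nu=k,k/2,\dots,1$. Replacing $\theta_i^*$ by $\cos(\omega_i+\pi/\nu)$ preserves all earlier levels and negates $\cos(\nu\omega_i)$. For almost every $\theta^*$, none of these cosines is zero. So each of the $d(1+\log_2k)$ problems forces a request.

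(b) Let $Q$ be the product of the first $w$ odd primes, with $w$ as large as possible subject to $Q\le k$. Chebyshev's prime estimates give $w=\Omega(\log k/\log\log k)$. Use the $dw$ problems $\Pi_{i,Q/p}$, where $p$ is a prime dividing $Q$.

Replace $\theta_i^*$ by $\cos(\omega_i+2\pi j/p)$. This preserves the level for every other prime $p'$, since $p$ divides $Q/p'$. Because $Q/p$ is coprime to $p$, as $j$ varies the level for $p$ runs over the cosines of $p$ equally spaced angles. These sum to zero, and they are not all zero because $p\ge3$. Both signs therefore occur, so some $j$ changes the truth value of $x$. Lemma 5 applies with $M=dw$. ∎

### Proofs of the Corollaries

*Corollary 1.* There are $d=|A|v(v+1)$ parameters. A plan applies at most $kH$ affine maps. Each raises the degree by at most one and multiplies a bound on the coefficient sums by at most $v+1$. So we may take $D=kH$ and $\log L=O(\beta+kH\log(v+1))$. Counting initial values, plans and facts gives $\log N=O(v\beta+kH\log(|A|+1)+\log|P|)$. Apply Theorem 1. ∎

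*Corollary 2.* On $[0,1]^d$, every subformula takes values in $[0,1]$. Negation preserves an error, and multiplication at most adds the errors of its arguments. So $\varphi$ is within $S\cdot\frac1{4S}=\frac14$ of its Boolean value, and all transitions are unchanged.

The degree of $\varphi$ is at most $S$. By induction, a subformula with $s\ge1$ leaves and its negation both have absolute coefficient sum at most $3^s-1$. Hence we may take $L=2\cdot3^S$. There are at most $|P|\,2^{|P|}(|A|+1)^k$ level polynomials. Apply Theorem 1 with $D=S$ and $\sigma=\frac1{4S}$. ∎
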